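\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\allowdisplaybreaks

\title{\bf Efficient bandwidth selection in nonparametric regression estimation by bagging and extrapolating cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging makes cross-validation bandwidths more stable and cheaper to compute. For a linearized Nadaraya--Watson estimator under random design, Barreiro-Ures, Cao and Francisco-Fern\'andez reported an $n^{-1/2}$ rate for the difference between the bagged bandwidth and the optimal one. This paper treats the estimator itself, with its random denominator. The cross-validation curves are averaged at a few subsample sizes, and their minimizers are extrapolated to the full sample size. A bias bound, the asymptotic variance and the limit distribution of this selector are derived. If the regression function and the design density have H\"older smoothness $s>17/4$, its error is of order $n^{-7/10}$, which is a relative error of order $n^{-1/2}$, and its asymptotic variance is the smallest possible for any selector. The cost is subquadratic, and close to linear when $s$ is large. For $9/4<s\le17/4$ the selector attains the minimax rate. It is also shown that the plain average of subsample bandwidths has a larger bias than was reported, so that its best relative rate is $n^{-2/11}$.
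\end{abstract}

\noindent{\it Keywords:} information bound, minimax rate, Nadaraya--Watson, random design, subsampling

\section{Introduction}

The accuracy of a kernel regression estimator depends mainly on its bandwidth. The usual target is the bandwidth $h_{n0}$ that minimizes the mean integrated squared error (MISE) for a sample of size $n$. Since $h_{n0}$ is of order $n^{-1/5}$, selectors $\hat h$ are conveniently compared through the relative error $\hat h/h_{n0}-1$. For local linear regression, Fan and Huang (1999) obtained the relative rates $n^{-2/7}$ and $n^{-2/5}$ for substitution rules, and Huang and Fan (1999) studied the quadratic functionals that such rules estimate. Under fixed design, double smoothing with pilot estimators reaches the rate $n^{-1/2}$ (H\"ardle et al., 1992; Neumann, 1995). In density estimation, that rate is known to be optimal (Hall and Marron, 1991), and the best constant was found by Fan and Marron (1992).

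Leave-one-out cross-validation needs no pilot estimator and is asymptotically optimal (H\"ardle and Marron, 1985). However, its relative rate is only $n^{-1/10}$ (H\"ardle et al., 1988), and it takes $O(n^2)$ operations. Both problems are eased by working with $N$ subsamples of size $r<n$, as in partitioned cross-validation (Marron, 1987) and bagged cross-validation (Hall and Robinson, 2009). For densities, Bhattacharya and Hart (2016) and Barreiro-Ures et al.\ (2021b) found that the average of the subsample bandwidths has a relative bias of order $r^{-1/5}$, which leads to the rate $n^{-2/11}$. Also for densities, Wang and Lindsay (2015) proposed to estimate the risk at smaller sample sizes and to extrapolate the resulting bandwidths, to first or second order.

The closest work to this one is Barreiro-Ures et al.\ (2021a), on the Nadaraya--Watson estimator under random design. Those authors assume that the regression function and the design density have eight derivatives, and they replace the estimator by an unobservable linear approximation. Their Theorem 4.1 gives the bagged bandwidth a relative bias of order $r^{-2/5}$ and a relative variance of order $r^{-1/5}[1/N+(r/n)^2]$. These expressions allow at best a relative root mean squared error of order $n^{-4/13}$. From their Corollary 4.1, with $r$ and $N$ of order $\sqrt n$, they deduce the rate $n^{-1/2}$ for $\hat h-h_{n0}$, that is, the relative rate $n^{-3/10}$.

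The present paper shows that bagged cross-validation can be made fully efficient. We average the cross-validation curves before minimizing, as Marron (1987) did, and extrapolate in the subsample size, in the spirit of Wang and Lindsay (2015) but to a higher order. Let $s$ be the smoothness of the regression function and the design density. The following results are proved for the observable criterion.
\begin{itemize}
\item For $s>17/4$, the relative error multiplied by $\sqrt n$ tends to $N(0,\tau^2)$, with $\tau^2$ explicit. No selector has a smaller local asymptotic minimax risk. The cost is $n^{1+9/(4s-8)}$, up to logarithms.
\item For $9/4<s\le17/4$, the relative rate is $n^{-4(s-2)/(4s+1)}$, and this is the minimax rate.
\item The average of the subsample bandwidths has a relative bias of exact order $r^{-1/5}$, as it does for densities. It therefore does not attain the reported rate.
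\end{itemize}
The threshold $17/4$ and the exponent below it are those found by Bickel and Ritov (1988) for the integrated squared second derivative of a density. We know of no earlier efficient selector, or information bound, for the Nadaraya--Watson bandwidth with unknown design density and variance function.

Section \ref{sec:model} introduces the model. Section \ref{sec:cv} expands the MISE and the cross-validation criterion. Section \ref{sec:bag} defines the bagged selectors and contains the main theorem. Section \ref{sec:opt} deals with the choice of $r$ and $N$ and gives the lower bounds. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Regression model and Nadaraya--Watson estimator}\label{sec:model}

The observations $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $Z=(X,Y)$ with law $P$, where
\[
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,\qquad \E(\varepsilon^2\mid X=x)=\sigma^2(x),
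\]
and $X$ has density $f$. For a kernel $G$, write $G_h(u)=G(u/h)/h$, $R(G)=\int G^2$ and $\mu_j(G)=\int u^jG(u)\,du$. The Nadaraya--Watson estimator with kernel $K$ is
\[
\hat m_h(x)=\frac{\sum_{i=1}^nK_h(x-X_i)Y_i}{\sum_{i=1}^nK_h(x-X_i)},
\]
with $0/0=0$. As in H\"ardle and Marron (1985), a weight function $w$ keeps the error criterion away from boundaries and from regions without data. Bandwidths are sought in $n^{-1/5}\cT$, where $\cT=[t_-,t_+]\subset(0,\infty)$ is fixed and may be as wide as desired. Thus
\[
M_n(h)=\E\int[\hat m_h(x)-m(x)]^2w(x)f(x)\,dx,\qquad h_{n0}=\argmin_{h\in n^{-1/5}\cT}M_n(h).
\]
To first order, $M_n(h)$ equals $B_1h^4+V_1/(nh)$ and $h_{n0}$ equals $C_0n^{-1/5}$. Here, with $\mu_2=\mu_2(K)$,
\[
\beta=\mu_2\Big(\frac{m''}2+\frac{m'f'}f\Big),\quad B_1=\int\beta^2wf,\quad V_1=R(K)\int\sigma^2w,\quad C_0=\Big(\frac{V_1}{4B_1}\Big)^{1/5}.
\]
The relative difference between $h_{n0}$ and $C_0n^{-1/5}$ is in general of order $n^{-2/5}$. A root-$n$ selector must therefore estimate more than $C_0$.

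\section{Cross-validation bandwidth}\label{sec:cv}

The results of this section will be applied to subsamples, so the sample size is denoted by $r$. Put $k=r-1$ and $\lambda=k^{-1/5}$. If $\hat m_h^{(-i)}$ is computed without $Z_i$, the criterion and the selector are
\[
CV_r(h)=\frac1r\sum_{i=1}^rw(X_i)\big[\hat m_h^{(-i)}(X_i)-Y_i\big]^2,\qquad \hat h_{CV,r}=\argmin_{h\in\lambda\cT}CV_r(h).
\]
Any measurable minimizer may be used. If the minimum is not attained, any point of the range is taken.

The random denominator is handled by an exact identity. Let $\tilde f=K_h*f$, $\tilde m=K_h*(mf)/\tilde f$, $b=\tilde m-m$ and
\[
a(x,Z)=\frac{K_h(x-X)[Y-\tilde m(x)]}{\tilde f(x)},\qquad c(x,Z)=\frac{K_h(x-X)}{\tilde f(x)}-1 .
\]
Both $a$ and $c$ have mean zero. If $\xi(x)$ and $\eta(x)$ are their averages over $k$ observations, the estimator based on those observations has error $b+\xi/(1+\eta)$ whenever $\eta>-1$. Fix a compactly supported $C^\infty$ function $\phi$ with $\phi(y)=1/(1+y)$ for $|y|\le1/2$, and set
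\[
e(x)=b(x)+\xi(x)\phi(\eta(x)),\qquad T(h)=\frac1r\sum_{i=1}^rw(X_i)(e_i^2-2\varepsilon_ie_i),
\]
where $e_i$ is $e(X_i)$ computed without $Z_i$. Outside an event of probability smaller than any power of $1/r$, the difference $CV_r-T$ does not depend on $h$, so the two functions have the same minimizers. The normalized mean of $T$ is
\[
\cM_k(t)=\lambda^{-4}\,\E\,T(t\lambda)=\lambda^{-4}\int wf\,\E(e^2),\qquad t\in\cT .
\]

\subsection{Asymptotic results}

For $\alpha>0$, the H\"older space $C^\alpha$ consists of the functions with $l=\lceil\alpha\rceil-1$ bounded derivatives, the last of which is H\"older continuous with exponent $\alpha-l$. Fix $s>2$ and constants $A,A_1,A_2,\dots$. The assumptions are:
\begin{itemize}
\item[A1.] $K$ is a symmetric density with three continuous derivatives on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. The weight $w\ge0$ is $C^\infty$, is not identically zero and has compact support in $(0,1)$.
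\item[A2.] On $[0,1]$, $f\ge1/A$, $\sigma^2\ge1/A$, and $\|m\|_{C^s}$, $\|f\|_{C^s}$ and $\|\sigma^2\|_{C^{s-2}}$ are at most $A$.
\item[A3.] $\E(|\varepsilon|^p\mid X=x)\le A_p$ for all $x\in[0,1]$ and $p=1,2,\dots$.
\item[A4.] $t_-+1/A\le C_0\le t_+-1/A$.
\end{itemize}
Let $\cP_s$ be the class of laws satisfying A2--A4. All $O$ and $o$ terms are uniform over $P\in\cP_s$, $h\in\lambda\cT$ and $x$ in the support of $w$. Let $D=h\,\partial/\partial h=t\,\partial/\partial t$. A quantity depending on $h$, random or not, is called $O^*(\epsilon)$ if it and its first three $D$-derivatives have $L^p$ norm $O(\epsilon)$ for every fixed $p<\infty$.

The pointwise bias can be expanded only up to order $h^s$. Lemma \ref{lem:mise} shows that the MISE can be expanded up to order $h^{2s}$. This is what makes the threshold $17/4$ attainable.

\begin{lemma}\label{lem:mise}
Under {\rm A1--A4} there is a polynomial $Q$ in $t$, $1/t$ and $\lambda$, with bounded coefficients not depending on $k$, such that
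\[
\cM_k(t)=Q(t,\lambda)+O^*(\lambda^{2s-4}),\qquad Q(t,\lambda)=B_1t^4+V_1/t+O^*(\lambda^2).
\]
For large $k$, $\cM_k$ has a unique minimizer $t_k$ and, for every $p$,
\[
k^{1/5}h_{k0}=t_k+O(k^{-p}),\qquad t_k=\vartheta(\lambda)+O(\lambda^{2s-4}).
\]
The function $\vartheta$ does not depend on $k$, has bounded derivatives of each order near zero, and satisfies $\vartheta(0)=C_0$ and $\vartheta'(0)=0$.
\end{lemma}

To describe the fluctuations of $T$, let $L=K*K-2K$, $\Lambda(u)=-[uL(u)]'$ and
\[
H[G](Z_1,Z_2)=\frac12\Big[\frac{w(X_1)}{f(X_1)}+\frac{w(X_2)}{f(X_2)}\Big]\varepsilon_1\varepsilon_2\,G(X_1-X_2).
\]
When $s>4$, put $q=w\beta$ and, with all functions evaluated at $X$,
\begin{align*}
\psi_B&=\mu_2\,\varepsilon\Big(q''-\frac{qf''}f\Big)-\mu_2(m''q+2m'q')-w\beta^2-B_1,\qquad
\psi_V=R(K)\frac wf(\varepsilon^2-\sigma^2),\\
\psi&=\frac15\Big(\frac{\psi_V}{V_1}-\frac{\psi_B}{B_1}\Big),\qquad \tau^2=\E(\psi^2).
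\end{align*}
Since $\psi=1/5$ outside the support of $w$, $\tau^2$ is bounded away from zero.

\begin{lemma}\label{lem:cv}
Under {\rm A1--A4},
\[
T(h)-\E\,T(h)=\frac1r\sum_{i=1}^r\Psi(h,Z_i)+U(h)+\rho(h),\qquad U(h)=\binom r2^{-1}\sum_{i<l}H[L_h](Z_i,Z_l),
\]
where $\Psi(h,Z_1)=r[\E(T\mid Z_1)-\E\,T]$ and $\E(\rho\mid Z_1)=0$. Moreover,
\[
U=O^*(\lambda^{9/2}),\qquad\rho=O^*(\lambda^{11/2}),\qquad\Psi=O^*(\lambda^{\min(s,4)}).
\]
If $s>4$, then $\E\psi_B=\E\psi_V=0$ and
\[
\Psi=h^4\psi_B+(kh)^{-1}\psi_V+O^*(\lambda^{\min(s,5)}).
\]
\end{lemma}

In a single sample the quadratic term $U$ dominates. This gives the moments of the ordinary selector.

\begin{theorem}\label{th:cv}
Under {\rm A1--A4},
\[
\E\Big(\frac{\hat h_{CV,r}}{h_{k0}}\Big)-1=-\frac32Vr^{-1/5}+o(r^{-1/5}),\qquad
\var\Big(\frac{\hat h_{CV,r}}{h_{k0}}\Big)=Vr^{-1/5}+o(r^{-1/5}),
\]
where
\[
V=\frac{2C_0R(\Lambda)\int\sigma^4w^2}{25V_1^2}>0 .
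\]
\end{theorem}

The bias comes from the correlation between the first and second derivatives of the criterion. Their product appears in equation (11) of Barreiro-Ures et al.\ (2021a), where it is treated as negligible.

\section{Bagged cross-validation bandwidth}\label{sec:bag}

A subsample is a uniformly chosen subset of the $n$ observations, of a given size. Subsamples are chosen independently of each other and of the data. The selector of Barreiro-Ures et al.\ (2021a) is
\[
\hat h(r,N)=\Big(\frac rn\Big)^{1/5}\frac1N\sum_{i=1}^N\hat h_{CV,r,i},
\]
where $\hat h_{CV,r,i}$ is the cross-validation bandwidth of the $i$th subsample of size $r$. It has two sources of bias: the minimization of noisy curves, and the inexact rescaling factor. The following procedure reduces both. Fix an integer $J\ge1$, and let $r_j=jr$, $k_j=r_j-1$ and $\lambda_j=k_j^{-1/5}$ for $j=1,\dots,J$.
\begin{enumerate}
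\item[\emph{Step 1.}] For each $j$, draw $N$ subsamples of size $r_j$. Let $\overline{CV}_j$ be the average of their cross-validation functions.
\item[\emph{Step 2.}] Let $\hat t_j$ minimize $\overline{CV}_j(t\lambda_j)$ over $t\in\cT$.
\item[\emph{Step 3.}] Interpolate the points $(\lambda_j,\hat t_j)$ by a polynomial, evaluate it at $n^{-1/5}$ and rescale:
\begin{equation}\label{eq:sel}
\hat h_J(r,N)=n^{-1/5}\sum_{j=1}^J\ell_j\hat t_j,\qquad \ell_j=\prod_{i\ne j}\frac{n^{-1/5}-\lambda_i}{\lambda_j-\lambda_i}.
\end{equation}
\end{enumerate}
The result may be projected onto $n^{-1/5}\cT$, which can only reduce its error. No derivative of $m$ or $f$ is estimated, and neither is $\sigma^2$.

\subsection{Asymptotic results}

One further assumption is used:
\begin{itemize}
\item[A5.] As $n\to\infty$, $r=o(n)$, $\log n=O(\log r)$ and $\log N=O(\log n)$.
\end{itemize}
Theorem \ref{th:avg} describes what the plain average achieves.

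\begin{theorem}\label{th:avg}
Under {\rm A1--A5} with $s>5/2$,
\begin{align*}
\E\Big[\frac{\hat h(r,N)}{h_{n0}}\Big]-1&=-\frac32Vr^{-1/5}+o(r^{-1/5}),\\
\var\Big[\frac{\hat h(r,N)}{h_{n0}}\Big]&=Vr^{-1/5}\Big[\frac1N+\Big(\frac rn\Big)^2\Big][1+o(1)]+o(r^{-2/5}).
\end{align*}
\end{theorem}

The relative mean squared error is thus at least of order $r^{-2/5}+r^{9/5}n^{-2}$. Its best order is $n^{-4/11}$, reached with $r\asymp n^{10/11}$ and $N\ge(n/r)^2$. When $r$ and $N$ are of order $\sqrt n$, the bias dominates and $\hat h(r,N)-h_{n0}$ is of exact order $n^{-3/10}$ in probability. For the observable selector, the centered limit with rate $n^{-1/2}$ therefore does not hold.

We now turn to \eqref{eq:sel}. Under A5, $\ell_j\to\omega_j=\prod_{i\ne j}[1-(i/j)^{1/5}]^{-1}$, and $\sum_j\omega_j=1$. Define
\[
\Lambda^J(u)=\sum_{j=1}^Jj\omega_j\Lambda(j^{1/5}u),\qquad\kappa_1=\sum_{j=1}^J\omega_j^2j^{-1/5},\qquad\kappa_2=\frac{R(\Lambda^J)}{R(\Lambda)} .
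\]
The first summand of $\Lambda^J$ has a wider support than the others, so $\kappa_2>0$. The main result is the following.

\begin{theorem}\label{th:main}
Assume {\rm A1--A5}, and let
\[
\gamma=\min(J,2s-4),\qquad d_n^2=\frac{r^{2\max(4-s,0)/5}}n+r^{-1/5}\Big[\frac1N+\Big(\frac rn\Big)^2\Big].
\]
Then
\[
\E\Big[\frac{\hat h_J(r,N)}{h_{n0}}\Big]-1=O(r^{-\gamma/5}+d_n^2),\qquad\var\Big[\frac{\hat h_J(r,N)}{h_{n0}}\Big]=O(d_n^2).
\]
If $s>4$, this variance equals $\nu_n^2[1+o(1)]$, where
\[
\nu_n^2=\frac{\tau^2}n+Vr^{-1/5}\Big[\frac{\kappa_1}N+\kappa_2\Big(\frac rn\Big)^2\Big].
\]
\end{theorem}

\begin{corollary}\label{cor:clt}
Under {\rm A1--A5} with $s>4$,
\[
\frac{\hat h_J(r,N)-\E[\hat h_J(r,N)]}{\nu_nh_{n0}}\xrightarrow{d}N(0,1).
\]
The mean may be replaced by $h_{n0}$ if $r^{-\gamma/5}=o(\nu_n)$.
\end{corollary}

\section{Choosing an optimal subsample size}\label{sec:opt}

The term $\tau^2/n$ in $\nu_n^2$ is not affected by $r$ or $N$. It dominates the variance if $r=o(n^{5/9})$ and $N$ is large enough. For such $r$, the bias can be made $o(n^{-1/2})$ as soon as $\gamma>9/2$. Five subsample sizes are therefore sufficient.

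\begin{corollary}\label{cor:rates}
Assume {\rm A1--A5} and $J\ge5$.
\begin{itemize}
\item[(a)] Let $s>17/4$. If $r/n^{5/(2\gamma)}\to\infty$, $r=o(n^{5/9})$ and $Nr^{1/5}/n\to\infty$, then
\[
\Big\|\frac{\hat h_J(r,N)}{h_{n0}}-1-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\|_2=o(n^{-1/2}),
\]
uniformly over $\cP_s$. In particular,
\[
n^{7/10}\big[\hat h_J(r,N)-h_{n0}\big]\xrightarrow{d}N(0,C_0^2\tau^2).
\]
\item[(b)] Let $9/4<s\le17/4$. If $r\asymp n^{10/(4s+1)}$ and $N\ge(n/r)^2$, then
\[
\sup_{P\in\cP_s}\E\Big[\frac{\hat h_J(r,N)}{h_{n0}}-1\Big]^2=O\big(n^{-8(s-2)/(4s+1)}\big).
\]
\end{itemize}
\end{corollary}

Part (a) does not require knowledge of $s$. The single choice
\[
J=5,\qquad r\asymp n^{5/9}/\log n,\qquad N\asymp n^{8/9}\log n
\]
works for every $s>17/4$. Its cost per candidate bandwidth is $O(Nr^2)=O(n^2/\log n)$.

If $s>17/4$ is known, one may instead take $J\ge2s-4$, $r\asymp n^{5/(4s-8)}\log n$ and $N\asymp nr^{-1/5}\log n$. The cost is then $O(n^{1+9/(4s-8)}\log^3n)$. The differentiability assumed by Barreiro-Ures et al.\ (2021a) allows $s=5$, for which the exponent is $7/4$. The exponent tends to one as $s$ grows.

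The next theorem shows that neither part of Corollary \ref{cor:rates} can be improved. The infima are over all selectors $\check h$, randomized or not.

\begin{theorem}\label{th:lower}
Assume {\rm A1}.
\begin{itemize}
\item[(a)] Let $s>4$, $P\in\cP_s$ and $\mathbf u=(1,\varepsilon,\varepsilon^2)^\top$. Suppose that the least eigenvalue of $\Gamma(x)=\E(\mathbf u\mathbf u^\top\mid X=x)$ is bounded away from zero on $[0,1]$. For every $\epsilon>0$ there are a bounded function $g$ and a number $\theta_0$ with the following properties. For small $|\theta|$, the laws $dP_\theta=(1+\theta g)\,dP$ satisfy {\rm A2--A4} with common, possibly larger, constants, and
\[
\liminf_{n\to\infty}\ \inf_{\check h}\ \sup_{|\theta|\le\theta_0/\sqrt n}n\,\E_\theta\Big[\frac{\check h}{h_{n0}(P_\theta)}-1\Big]^2\ge\tau^2-\epsilon .
\]
\item[(b)] Let $s>9/4$. If $A$ and the $A_p$ are large enough, then
\[
\liminf_{n\to\infty}\ n^{8(s-2)/(4s+1)}\inf_{\check h}\sup_{P\in\cP_s}\E\Big(\frac{\check h}{h_{n0}}-1\Big)^2>0 .
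\]
\end{itemize}
\end{theorem}

The eigenvalue condition holds, for example, if $\varepsilon/\sigma(X)$ is independent of $X$ and takes at least three values. Corollary \ref{cor:rates}(a) is uniform and $\tau^2(P_\theta)\to\tau^2(P)$ as $\theta\to0$, so the supremum in (a) tends to $\tau^2$ for the selector of that corollary. Part (b) shows that no selector is uniformly root-$n$ consistent when $9/4<s<17/4$.

\section{Discussion}\label{sec:disc}

The slow rate of cross-validation is caused by the degenerate term $U$ in Lemma \ref{lem:cv}. Beneath it lies a linear term, which yields the efficient influence function of the optimal bandwidth. Bagging suppresses the first term and keeps the second, and extrapolation removes the bias due to the smaller sample size.

The smoothness assumed here is weaker than in Barreiro-Ures et al.\ (2021a). On the other hand, we use a weight function, a compactly supported kernel, error moments of all orders and a bounded range for $n^{1/5}h$. These conditions are not stated in that paper. They serve here to control the random denominator and the moments of the minimizers.

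The results are asymptotic, and no claim is made for moderate samples. The weights $\omega_j$ are large, up to about $10^4$ when $J=5$. The proofs use only that the ratios $r_j/r$ are fixed and distinct, and more widely spaced sizes give smaller weights. The best spacing, and a data-driven choice of $r$ when $s\le17/4$, are left open.

\appendix
\section{Theoretical results: proofs}

The letter $C$ denotes a positive constant that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For $p\ge2$ we use two standard inequalities (Hall and Heyde, 1980, Chapter 2). Burkholder's inequality gives $\|\sum\zeta_i\|_p^2\le C\sum\|\zeta_i\|_p^2$ for martingale differences. Rosenthal's inequality gives $\|\sum\zeta_i\|_p\le C[(\sum\E\zeta_i^2)^{1/2}+(\sum\E|\zeta_i|^p)^{1/p}]$ for independent centered variables.

\subsection{Preliminaries}

If $\cD G(u)=-[uG(u)]'$, then $DG_h=(\cD G)_h$. The operator $\cD$ preserves evenness and does not enlarge supports, and $\mu_j(\cD G)=j\mu_j(G)$. Differentiating a kernel expansion with $D$ therefore gives the same expansion for the kernel $\cD G$. By the Leibniz rule and H\"older's inequality, $O^*(\epsilon)O^*(\epsilon')=O^*(\epsilon\epsilon')$. A smooth function with polynomially bounded derivatives maps $O^*(1)$ arguments to an $O^*(1)$ value. Hence Taylor's formula with integral remainder may be used with $O^*$ terms.

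Write $\cS g=K_h*g-g$, and let $g$ be bounded in $C^\alpha$. On a neighborhood of the support of $w$, Taylor's formula gives
\begin{equation}\label{eq:S}
\cS g=O^*(h^{\min(\alpha,2)}),\qquad\cS g=\tfrac12\mu_2h^2g''+O^*(h^{\min(\alpha,4)})\quad\text{if }\alpha>2 .
\end{equation}
For $\alpha>2$, the integral form of the remainder also shows that $h^{-2}\cS g$ and its $D$-derivatives are bounded in $C^{\alpha-2}$. We have
\begin{equation}\label{eq:basic}
b=\frac{\cS(mf)-m\,\cS f}{\tilde f}=h^2\beta+O^*(h^{\min(s,4)}),\qquad\xi=O^*(\lambda^2),\qquad\eta=O^*(\lambda^2).
\end{equation}
The last two bounds follow from Rosenthal's inequality, because $D^ja$ and $D^jc$ are centered with $p$th absolute moments $O(h^{1-p})$, and $(kh)^{-1/2}\asymp\lambda^2$.

The function $\eta$ is Lipschitz in $(x,h)$ with constant $O(\lambda^{-2})$. Markov's inequality on a grid of polynomial size thus gives
\begin{equation}\label{eq:good}
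P\Big(\sup_{x,h}|\eta|>1/2\Big)=O(k^{-p})\quad\text{for every }p .
\end{equation}
By a union bound, $CV_r-T=r^{-1}\sum w(X_i)\varepsilon_i^2$ on all of $\lambda\cT$ with probability $1-O(r^{-p})$. Under A5 this holds for all subsamples at once with probability $1-O(n^{-p})$, for every $p$. The normalized minimizers lie in $\cT$, so the exceptional event has a negligible effect on all the moments below.

\subsection{Proofs for Section \ref{sec:cv}}

\begin{lemma}\label{lem:double}
Let $\alpha>0$, and let $g_0,\dots,g_d$ be bounded in $C^\alpha[0,1]$, with $g_0$ vanishing outside the support of $w$. Let $G_1,\dots,G_d$ be even, three times continuously differentiable and supported in $[-1,1]$, and let $\Phi\in C^\infty(\mathbb R^d)$. Then
\[
\int g_0\,\Phi(G_{1,h}*g_1,\dots,G_{d,h}*g_d)
\]
is an even polynomial in $h$, with bounded coefficients, plus $O^*(h^{2\alpha})$.
\end{lemma}

\begin{proof}
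Let $l=\lceil\alpha\rceil-1$. Write $G_{i,h}*g_i=P_i+E_i$, where $P_i=\sum_{j\le l,\ j\text{ even}}\mu_j(G_i)h^jg_i^{(j)}/j!$ and $E_i=O^*(h^\alpha)$. With $\mathbf P=(P_1,\dots,P_d)$, the integrand is
\[
g_0\Phi(\mathbf P)+\sum_ig_0\,\partial_i\Phi(\mathbf P)E_i+O^*(h^{2\alpha}).
\]
The first term is a smooth function of $h^2$, uniformly in $x$, so its integral has the required form. Next,
\[
g_0\,\partial_i\Phi(\mathbf P)=\sum_{j\le l,\ j\text{ even}}h^jF_{ij}+O^*(h^\alpha).
\]
Each $F_{ij}$ involves derivatives of order at most $j$, and so is bounded in $C^{\alpha-j}$. Since $\int F_{ij}P_i$ is an even polynomial, it remains to show that $\int F_{ij}\,(G_{i,h}*g_i)$ is an even polynomial plus $O^*(h^{2\alpha-j})$.

This integral equals $\int G_{i,h}(y)\chi(y)\,dy$, where $\chi$ is the even part of $y\mapsto\int F_{ij}(x)g_i(x+y)\,dx$. Differentiate $\chi$ exactly $2l-j$ times, placing $l$ derivatives on $g_i$ and $l-j$ on $F_{ij}$. Since $2l-j$ is even,
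\begin{align*}
\big|\chi^{(2l-j)}(y)-\chi^{(2l-j)}(0)\big|
&=\frac12\Big|\int\big[F_{ij}^{(l-j)}(x+y)-F_{ij}^{(l-j)}(x)\big]\big[g_i^{(l)}(x+y)-g_i^{(l)}(x)\big]dx\Big|\\
&\le C|y|^{2(\alpha-l)} .
\end{align*}
Hence $\chi$ is an even polynomial plus $O(|y|^{2\alpha-j})$. Integrating against $G_{i,h}$ and its $D$-derivatives completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mise}]
We have $\E e^2=b^2+2b\,\E[\xi\phi(\eta)]+\E[\xi^2\phi(\eta)^2]$. By \eqref{eq:basic}, replacing $\phi$ and $\phi^2$ by Taylor polynomials of a fixed high degree costs $O^*(\lambda^{2s})$. What remains is $b^2$ plus a linear combination of terms $b^{2-i}\E(\xi^i\eta^l)$ with $i\in\{1,2\}$. In the applications of Lemma \ref{lem:double} below, powers of $m$ are included in $g_0$. Also $1/\tilde f$ is a smooth function of $\tilde f$, because $\tilde f\ge1/A$.

Lemma \ref{lem:double} with $\alpha=s$ shows that $\int wfb^2$ is an even polynomial plus $O^*(h^{2s})$. By \eqref{eq:basic}, its lowest term is $B_1h^4$.

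The moment $\E(\xi^i\eta^l)$ is a sum over the partitions of its $i+l$ factors into blocks of size at least two. A partition with $u$ blocks contributes $k^{-i-l}k(k-1)\cdots(k-u+1)$ times a product of joint moments of $a$ and $c$, one for each block. The moment for a block of size $d$ is $h^{1-d}$ times a polynomial in $h$, $1/\tilde f$ and functions $(K^j)_h*g$, with $g\in\{f,\ mf,\ (m^2+\sigma^2)f\}$. Only these three functions occur, because $i\le2$.

After integration against $wfb^{2-i}$, the partition therefore contributes $(kh)^{-(i+l-u)}$ times a sum of integrals covered by Lemma \ref{lem:double} with $\alpha=s-2$, with coefficients that are polynomials in $h$ and $1/k$. Here $i+l-u\ge1$, so the remainder is $O^*(\lambda^4\lambda^{2s-4})$. Substituting $h=t\lambda$ and $1/k=\lambda^5$ gives $Q$.

Partitions with $i+l-u\ge2$ contribute $O^*(\lambda^4)$ to $Q$. With $v=\E a^2$, the other partitions contribute
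\begin{equation}\label{eq:nu1}
\frac1{kh}\int wf\,\big[hv-2b\,h\E(ac)\big]
\end{equation}
to $\E\,T$. Since $\E(ac)=\E[aK_h(x-X)]/\tilde f$, the bracket depends on $h$ only through the convolutions. The integral is thus an even polynomial plus $O^*(h^{2s-4})$, and letting $h\to0$ shows that its constant term is $V_1$. This proves both expansions.

The function $B_1t^4+V_1/t$ has second derivative at least $1/C$ on $\cT$, and its minimizer $C_0$ is interior by A4. The implicit function theorem gives a smooth minimizer $\vartheta(\lambda)$ of $Q(\cdot,\lambda)$. As $Q$ has no term linear in $\lambda$, $\vartheta'(0)=0$. For large $k$, $\cM_k''\ge1/C$ and $\cM_k'(\vartheta(\lambda))=O(\lambda^{2s-4})$, which gives the statement on $t_k$.

Finally, $|\hat m_h(x)|\le\max\{|Y_i|:X_i\in[0,1]\}$, whose fourth moment is $O(k)$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, $\sup_t|\lambda^{-4}M_k(t\lambda)-\cM_k(t)|=O(k^{-2p})$ for every $p$. Hence $\cM_k(h_{k0}/\lambda)-\cM_k(t_k)=O(k^{-2p})$, and strong convexity gives $h_{k0}/\lambda-t_k=O(k^{-p})$.
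\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cv}]
\emph{Step 1: moment bounds.} For a symmetric statistic $\Theta$ of $r$ observations, let
\[
\Pi\Theta=\Theta-\E\Theta-\sum_i[\E(\Theta\mid Z_i)-\E\Theta].
\]
By Rosenthal's inequality, the sum has $L^p$ norm at most $C(\|\Theta\|_2+r^{1/p}\|\Theta\|_p)$. Taking $p\ge10$ shows that $\Pi$ maps $O^*(\lambda^6)$ to $O^*(\lambda^{11/2})$.

A kernel is \emph{canonical} if integrating out any one argument gives zero. For a canonical kernel $F$ of order $d$, applying Burkholder's inequality $d$ times gives
\begin{equation}\label{eq:canon}
\Big\|\sum_{i_1,\dots,i_d\text{ distinct}}F(Z_{i_1},\dots,Z_{i_d})\Big\|_p\le Cr^{d/2}\|F\|_p .
\end{equation}
Call a kernel $F(Z_1,Z_2)$ \emph{local} if it and its first three $D$-derivatives are bounded by
\[
Ch^{-1}\,1\{X_1,X_2\in[0,1],\ |X_1-X_2|\le Ch\}\,(1+|\varepsilon_1|)(1+|\varepsilon_2|).
\]
For such a kernel,
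\begin{equation}\label{eq:local}
\Pi\,\frac1{rk}\sum_{i\ne l}F(Z_i,Z_l)=O^*(r^{-1}h^{-1/2})=O^*(\lambda^{9/2}).
\end{equation}
To see this, symmetrize $F$. The operator $\Pi$ replaces $F$ by its canonical part $F^\circ$, which differs from $F$ by conditional expectations that are $O^*(1)$. Rosenthal's inequality, conditionally on $Z_l$, gives $\|\sum_{i<l}F^\circ(Z_i,Z_l)\|_p\le C(r/h)^{1/2}$, because $rh\ge1$. Burkholder's inequality for the sum over $l$ then gives \eqref{eq:local}. The kernel $H[L_h]$ is local and canonical, so $U=\Pi U=O^*(\lambda^{9/2})$.

\emph{Step 2: the nonlinear part.} By \eqref{eq:basic},
\begin{equation}\label{eq:e}
e=b+\xi-\xi\eta+O^*(\lambda^6),\qquad e^2=(b+\xi)^2+O^*(\lambda^6).
\end{equation}
Write $w_i=w(X_i)$, $b_i=b(X_i)$, $a_{il}=a(X_i,Z_l)$ and $c_{il}=c(X_i,Z_l)$. Up to $O^*(\lambda^6)$, $T$ equals
\begin{align*}
&\frac1r\sum_iw_i(b_i^2-2\varepsilon_ib_i)+\frac1{rk}\sum_{i\ne l}w_i\Big[2(b_i-\varepsilon_i)a_{il}+\frac{a_{il}^2+2\varepsilon_ia_{il}c_{il}}k\Big]\\
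&\qquad+\frac1{rk^2}\sum_{i,l,j\text{ distinct}}w_i(a_{il}a_{ij}+2\varepsilon_ia_{il}c_{ij}).
\end{align*}
Apply $\Pi$. The first sum disappears. The kernel $w_ib_ia_{il}$ is $h^2$ times a local kernel, and contributes $O^*(\lambda^{13/2})$. The fraction in the double sum contributes $O^*(r^{-2}h^{-2})$, by \eqref{eq:canon}. The kernel of the triple sum becomes canonical after subtracting the local kernel
\[
F(Z_l,Z_j)=\int w(x)f(x)\,a(x,Z_l)a(x,Z_j)\,dx .
\]
By \eqref{eq:canon}, the canonical part contributes $O^*(r^{-3/2}h^{-2})=O^*(\lambda^{11/2})$. Therefore
\[
\Pi T=\Pi\,\frac1{rk}\sum_{i\ne l}\big[F(Z_i,Z_l)-w_i\varepsilon_ia_{il}-w_l\varepsilon_la_{li}\big]+O^*(\lambda^{11/2}).
\]
On the support of $K_h(x-X)$ we have $Y-\tilde m(x)=\varepsilon+O^*(h)$. Also $\tilde f=f+O^*(h^2)$, and $w/f$ is Lipschitz. The bracket thus differs from $H[L_h](Z_i,Z_l)$ by $h$ times a local kernel. By \eqref{eq:local}, $\rho=\Pi T-U=O^*(\lambda^{11/2})$. By construction, $\E(\rho\mid Z_1)=0$.

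\emph{Step 3: the linear part.} The observation $Z_1$ is used once for validation and $k$ times for fitting, so
\begin{equation}\label{eq:proj}
r\,\E(T\mid Z_1)=\big[w\,\E e^2-2\varepsilon_1w\,\E e\big](X_1)+k\int wf\,\E(e^2\mid Z_1).
\end{equation}
In the integral, $e$ is computed from $k$ observations that include $Z_1$. We have
\[
\E(\xi\eta)=\frac{\E\{K_h(x-X)^2[m(X)-\tilde m(x)]\}}{k\tilde f(x)^2}=O^*(1/k)=O^*(\lambda^5).
\]
Thus \eqref{eq:e} gives $\E e=b+O^*(\lambda^5)$ and $\E e^2=b^2+v/k+O^*(\lambda^6)$.

For the integral, write $(\xi,\eta)=(\xi_0,\eta_0)+(a,c)/k$, with $a$ and $c$ evaluated at $Z_1$. Expand $\Phi(\xi,\eta)=[b+\xi\phi(\eta)]^2$ to second order around $(\xi_0,\eta_0)$, which is independent of $Z_1$. At that point,
\[
\Phi_\xi=2b+2\xi_0-2b\eta_0-4\xi_0\eta_0+O^*(\lambda^6),\qquad\Phi_\eta=-2b\xi_0-2\xi_0^2+O^*(\lambda^6).
\]
Their means are $2b+O^*(\lambda^5)$ and $-2v/k+O^*(\lambda^6)$. Moreover, $\Phi_{\xi\xi}-2$, $\Phi_{\xi\eta}$ and $\Phi_{\eta\eta}$ are $O^*(\lambda^2)$, and the higher derivatives are bounded by $C(1+\xi^2)$. The integral against $wf$ of the absolute value of a product of $j$ factors $a$ or $c$, or of their $D$-derivatives, has $L^p$ norm $O(h^{1-j})$. The errors from the terms of first, second and third order are therefore $O^*(\lambda^5)$, $O^*(\lambda^6)$ and $O^*(\lambda^8)$.

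It follows from \eqref{eq:proj} that, up to a nonrandom term,
\[
\Psi=\Psi_B+k^{-1}\Psi_V+O^*(\lambda^5),
\]
where
\[
\Psi_B=wb^2-2\varepsilon wb+2\int wf\,ab,\qquad\Psi_V=wv+\int wf\,(a^2-2cv).
\]
Functions outside the integrals are evaluated at $X$.

Clearly $\Psi_V=O^*(1/h)$. If $s>4$, then $\sigma^2$ is Lipschitz. In that case, up to $O^*(h)$ and nonrandom terms, both $hwv$ and $h\int wfcv$ equal $R(K)w\sigma^2/f$, while $h\int wfa^2$ equals $R(K)w\varepsilon^2/f$. Hence $h\Psi_V=\psi_V+O^*(h)$, up to a nonrandom term.

For $\Psi_B$, put $\tilde q=wfb/\tilde f$. Then $wb=\tilde q+\tilde q\,\cS f/f$ and $Y-\tilde m(x)=\varepsilon+m(X)-m(x)-b(x)$. These give the identity
\[
\Psi_B=2\varepsilon\Big(\cS\tilde q-\frac{\tilde q\,\cS f}f\Big)+2\big[m\,\cS\tilde q-\cS(m\tilde q)\big]+wb^2-2K_h*(b\tilde q).
\]
The function $h^{-2}\tilde q$ and its $D$-derivatives are bounded in $C^{s-2}$. By \eqref{eq:S}, $\Psi_B=O^*(h^{\min(s,4)})$.

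Now let $s>4$. Applying \eqref{eq:S} to $f$, $mf$ and their first two derivatives shows that $h^{-2}\tilde q^{(j)}=q^{(j)}+O^*(h^{\min(s-4,2)})$ for $j\le2$. The second part of \eqref{eq:S} then gives $\Psi_B=h^4(\psi_B+B_1)+O^*(h^{\min(s,6)})$. Integration by parts yields
\[
-\mu_2\int(m''q+2m'q')f=\mu_2\int q\,(m''f+2m'f')=2B_1,
\]
so $\E\psi_B=0$. Obviously $\E\psi_V=0$. Since $\Psi$ is centered, subtracting means removes the nonrandom terms and completes the proof.
\end{proof}

The next lemma is deterministic. It converts expansions of a criterion into expansions of its minimizer.

\begin{lemma}\label{lem:argmin}
Let $W$ have three continuous derivatives on $\cT$, let $\Delta=\sum_{j=1}^3\|W^{(j)}\|_{L^2(\cT)}$, and let $\hat t$ minimize $\cM_k+W$ over $\cT$. With all derivatives evaluated at $t_k$, as $k\to\infty$,
\begin{align}
\hat t-t_k&=-\frac{W'}{\cM_k''}+O(\Delta^2),\label{eq:arg1}\\
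\hat t-t_k&=-\frac{W'}{\cM_k''}+\frac{W'W''}{(\cM_k'')^2}+O(\Delta^{5/2})+o(1)\Delta^2,\label{eq:arg2}
\end{align}
uniformly in $W$. Moreover, $t_k^2\cM_k''(t_k)\to5V_1/C_0$.
\end{lemma}

\begin{proof}
At $C_0$, the second and third derivatives of $B_1t^4+V_1/t$ are $5V_1/C_0^3$ and zero. By Lemma \ref{lem:mise}, this gives the last claim, and also $|\cM_k'''(t)|\le C|t-t_k|+o(1)$.

We have $\sup|W'|+\sup|W''|\le C\Delta$ and $|W''(t)-W''(t')|\le\Delta|t-t'|^{1/2}$. With $y=\hat t-t_k$,
\[
y^2/C\le\cM_k(\hat t)-\cM_k(t_k)\le W(t_k)-W(\hat t)\le C\Delta|y|,
\]
so $|y|\le C\Delta$. Both expansions are trivial if $\Delta$ exceeds a small constant. Otherwise $\hat t$ is interior, and the first-order condition reads
\[
0=\cM_k''y+W'+W''y+O(\Delta^{5/2})+o(1)\Delta^2 .
\]
This gives \eqref{eq:arg1}. Substituting \eqref{eq:arg1} into $W''y$ gives \eqref{eq:arg2}.
\end{proof}

When $W$ is random, Minkowski's inequality gives $\|\Delta\|_p\le C\max_{j\le3}\sup_t\|W^{(j)}(t)\|_p$ for $p\ge2$.

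\begin{proof}[Proof of Theorem \ref{th:cv}]
Apply Lemma \ref{lem:argmin} to
\begin{equation}\label{eq:W}
W(t)=\lambda^{-4}\big[T(t\lambda)-\E\,T(t\lambda)\big].
\end{equation}
By Lemma \ref{lem:cv}, the parts of $W$ that come from $\Psi$, $U$ and $\rho$ are, respectively,
\begin{equation}\label{eq:parts}
O^*(\lambda^{\min(s,4)-3/2}),\qquad O^*(\lambda^{1/2}),\qquad O^*(\lambda^{3/2}).
\end{equation}
As $s>2$, the second part dominates, and $\|\Delta\|_p=O(\lambda^{1/2})$.

For bounded, compactly supported, even kernels $G$ and $\tilde G$, a change of variables gives
\begin{equation}\label{eq:cov}
\E\big(H[G_h]H[\tilde G_h]\big)=h^{-1}\Big[\int G\tilde G\int\sigma^4w^2+o(1)\Big].
\end{equation}
Now $tW'=DW$ and $t^2W''=(D^2-D)W$. In the quadratic part, these operators replace $L$ by $\Lambda$ and by $\cD\Lambda-\Lambda$. Integration by parts gives $\int\Lambda(\cD\Lambda-\Lambda)=-\frac32R(\Lambda)$. Hence, at $t=t_k$,
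\[
\E(tW')^2=\frac{2\lambda}{C_0}R(\Lambda)\int\sigma^4w^2+o(\lambda),\qquad\E(tW'\cdot t^2W'')=-\frac32\E(tW')^2+o(\lambda).
\]
Divide by $(t_k^2\cM_k'')^2$ and use $\E W'=0$. Then \eqref{eq:arg1} gives the variance of $\hat t/t_k$, and \eqref{eq:arg2} gives its mean. Lemma \ref{lem:mise} allows $t_k\lambda$ to be replaced by $h_{k0}$. Finally, $R(\Lambda)>0$, since $\Lambda=0$ would force $L=0$, whereas $\int L=-1$.
\end{proof}

\subsection{Proofs for Section \ref{sec:bag}}

\begin{lemma}\label{lem:bag}
Let $\Theta$ be a centered symmetric statistic of $r$ observations. Let $\bar\Theta$ be its average over $N$ subsamples, and $\Theta_\infty$ its average over all subsets of size $r$. Then
\begin{align}
\var\,\bar\Theta&=\var\,\Theta_\infty+N^{-1}(\var\,\Theta-\var\,\Theta_\infty),\label{eq:b1}\\
\|\bar\Theta\|_p^2&\le C\|\Theta\|_p^2\,(1/N+r/n)\qquad\text{for }p\ge2,\label{eq:b2}\\
\|\bar\Theta\|_2^2&\le\|\Theta\|_2^2\,[1/N+(r/n)^2]\qquad\text{if }\E(\Theta\mid Z_1)=0 .\label{eq:b3}
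\end{align}
\end{lemma}

\begin{proof}
Given the data, $\bar\Theta$ is a mean of $N$ independent variables with expectation $\Theta_\infty$. This gives \eqref{eq:b1}, and also $\|\bar\Theta-\Theta_\infty\|_p^2\le C\|\Theta\|_p^2/N$. The statistic $\Theta_\infty$ is an average, over permutations of the sample, of means of $\lfloor n/r\rfloor$ independent copies of $\Theta$. This gives \eqref{eq:b2}. In passing from $\Theta$ to $\Theta_\infty$, the variance of the Hoeffding component of order $d$ is multiplied by $\binom rd/\binom nd\le(r/n)^d$. Together with \eqref{eq:b1}, this gives \eqref{eq:b3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:avg}]
By Lemma \ref{lem:mise}, $(r/n)^{1/5}h_{k0}/h_{n0}=1+O(\lambda^{\min(2,2s-4)})=1+o(\lambda)$. The bias therefore follows from Theorem \ref{th:cv}.

Since $s>5/2$, \eqref{eq:arg1} and \eqref{eq:parts} show that the centered version of $\hat h_{CV,r}/h_{k0}$ is the sum of two terms. The first is a canonical $U$-statistic of order two with variance $V\lambda[1+o(1)]$. By \eqref{eq:b1}, bagging multiplies this variance by $[1/N+(r/n)^2][1+o(1)]$. The second term has variance $O(\lambda^2)$. By \eqref{eq:b2}, its bagged variance is $O(\lambda^2/N+\lambda^2r/n)=o(\lambda/N+\lambda^2)$. The Cauchy--Schwarz inequality handles the covariance.
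\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
All the $\lambda_j$ are of order $\lambda$, and the $\ell_j$ are bounded. Lagrange interpolation reproduces the Taylor polynomial of $\vartheta$ of degree $J-1$. By Lemma \ref{lem:mise},
\begin{equation}\label{eq:extrap}
\sum_j\ell_jt_{k_j}=\vartheta(n^{-1/5})+O(\lambda^J+\lambda^{2s-4})=n^{1/5}h_{n0}+O(\lambda^\gamma).
\end{equation}

Let $\bar W_j$ be the average of the process \eqref{eq:W} over the subsamples of size $r_j$, and let $\Delta_j$ be the corresponding quantity in Lemma \ref{lem:argmin}. Outside the exceptional event, $\hat t_j$ minimizes $\cM_{k_j}+\bar W_j$.

Apply \eqref{eq:b2} to the first part in \eqref{eq:parts}, and \eqref{eq:b3} to the other two. This gives
\[
\E\Delta_j^2\le C\lambda^{2\min(s,4)-3}\Big(\frac1N+\frac rn\Big)+C\lambda\Big[\frac1N+\Big(\frac rn\Big)^2\Big]\le Cd_n^2 .
\]
Applying \eqref{eq:b2} with $p=4$ to the whole process gives
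\[
\|\Delta_j^2\|_2\le C\lambda(1/N+r/n)\le C\lambda^{1/2}d_n=o(d_n).
\]
By \eqref{eq:arg1},
\begin{equation}\label{eq:tj}
\hat t_j=t_{k_j}-\frac{\bar W_j'(t_{k_j})}{\cM_{k_j}''(t_{k_j})}+\epsilon_j,\qquad\E|\epsilon_j|=O(d_n^2),\qquad\|\epsilon_j\|_2=o(d_n).
\end{equation}
The middle term is centered and has $L^2$ norm $O(d_n)$. Together with \eqref{eq:extrap}, this proves the bounds on the bias and the variance.

Now let $s>4$, so that $d_n\asymp\nu_n$. We examine the three parts of the middle term of \eqref{eq:tj}, divided by $n^{1/5}h_{n0}=C_0+o(1)$, and discard terms that are $o(d_n)$ in $L^2$. The part that comes from $\rho$ is such a term, by \eqref{eq:b3}.

For the linear part, Lemma \ref{lem:cv} and the relation $4B_1C_0^5=V_1$ give, at $h=t_{k_j}\lambda_j$,
\[
-\frac{C_0}{5V_1}\lambda_j^{-4}D\Psi=-\frac{C_0}{5V_1}\big(4C_0^4\psi_B-C_0^{-1}\psi_V\big)+o(1)=\psi+o(1)\quad\text{in }L^2 .
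\]
The $o(1)$ term is negligible by \eqref{eq:b2}. The bagged sample mean of $\psi$ differs from $n^{-1}\sum\psi(Z_i)$ by a term with variance at most $\tau^2/(Nr)=o(d_n^2)$.

In the quadratic part, $\ell_j$ may be replaced by $\omega_j$. By \eqref{eq:b3} applied to $D^2U$, the bandwidth $t_{k_j}\lambda_j$ may also be replaced by $h_j=C_0r_j^{-1/5}$. Let $n_{il}^{(j)}$ be the number of subsamples of size $r_j$ that contain both $Z_i$ and $Z_l$. We obtain
\begin{equation}\label{eq:rep}
\Big\|\frac{\hat h_J-\E\hat h_J}{h_{n0}}-\Sigma\Big\|_2=o(\nu_n),\qquad\Sigma=\frac1n\sum_{i=1}^n\psi(Z_i)+\sum_{i<l}H_{il},
\end{equation}
where
\[
H_{il}=-\frac{C_0}{5V_1}\sum_{j=1}^J\omega_jr_j^{4/5}\,\frac{n_{il}^{(j)}}{N\binom{r_j}2}\,H[\Lambda_{h_j}](Z_i,Z_l).
\]

The two sums in $\Sigma$ are uncorrelated, and the first has variance $\tau^2/n$. The expectation of the second given the data is
\[
-\frac{C_0r^{4/5}}{5V_1}\binom n2^{-1}\sum_{i<l}H[(\Lambda^J)_{h_1}](Z_i,Z_l).
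\]
By \eqref{eq:cov}, its variance is $V\kappa_2r^{9/5}n^{-2}[1+o(1)]$. The $J$ groups of subsamples are independent given the data. By \eqref{eq:b1}, \eqref{eq:cov} and $r=o(n)$, the expected conditional variance is $N^{-1}\sum_j\omega_j^2Vr_j^{-1/5}[1+o(1)]$. Hence $\var\,\Sigma=\nu_n^2[1+o(1)]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By \eqref{eq:rep}, it suffices to treat $\Sigma$. We condition on the collection $\mathcal I$ of index sets of the subsamples, and follow the martingale method of Hall (1984).

We first check that the conditional variance is stable. It has the form
\[
\var(\Sigma\mid\mathcal I)=\frac{\tau^2}n+\sum_{I,I'}c_{II'}\binom{|I\cap I'|}2,
\]
where the sum is over pairs of draws and the coefficients $c_{II'}=O(N^{-2}r^{-11/5})$ are nonrandom. The diagonal terms are nonrandom. The sizes $|I\cap I'|$ for different unordered pairs of draws are pairwise independent, because the law of $|I\cap I'|$ given $I$ does not depend on $I$. Each size is hypergeometric with variance $O(r)$, so each binomial coefficient has variance $O(r^3)$. The sum thus has standard deviation $O(N^{-1}r^{-7/10})=o(\nu_n^2)$. Since $\E(\Sigma\mid\mathcal I)=0$, we get $\var(\Sigma\mid\mathcal I)/\nu_n^2\to1$ in probability.

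Next, $H_{il}$ is $u_{il}$ times a local kernel, where $u_{il}=r^{-6/5}n_{il}/N$ and $n_{il}=\sum_jn_{il}^{(j)}$. Put $S_l=\sum_{i\ne l}u_{il}^2$ and $S=\sum_lS_l$. Each $n_{il}$ is a sum of independent Bernoulli variables with total mean $O(Nr^2/n^2)$. Hence $\E S\le Cr^{-2/5}[1/N+(r/n)^2]$, and Bernstein's inequality gives $\max n_{il}=O_P([1+Nr^2/n^2]\log n)$. Also $\sum_{i\ne l}n_{il}\le CNr$. Therefore
\begin{equation}\label{eq:SS}
S=O_P(\lambda\nu_n^2),\qquad\max_lS_l=O_P(\lambda\nu_n^2r^{-1}\log n).
\end{equation}

From here on, moments are conditional on $\mathcal I$. The variables $\zeta_l=\psi(Z_l)/n+\sum_{i<l}H_{il}$ are martingale differences with sum $\Sigma$. By Rosenthal's inequality given $Z_l$, and \eqref{eq:SS},
\[
\sum_l\E\zeta_l^4\le Cn^{-3}+C\lambda^{-3}S\max_lS_l=o_P(\nu_n^4).
\]
The sum $\sum_l\E(\zeta_l^2\mid Z_1,\dots,Z_{l-1})$ equals
\[
\frac{\tau^2}n+\frac2n\sum_{i<l}\E[\psi(Z_l)H_{il}\mid Z_i]+\sum_{i<l}\E(H_{il}^2\mid Z_i)+2\sum_{i<i'<l}\E(H_{il}H_{i'l}\mid Z_i,Z_{i'}).
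\]
Grouped by $i$, the first two sums have independent terms. Their variances are at most $Cn^{-2}\sum_i(\sum_lu_{il})^2\le CS/n$ and $C\lambda^{-2}S\max_lS_l$. Grouped by $(i,i')$, the last sum has canonical, hence uncorrelated, terms. Each is bounded by $\sum_lu_{il}u_{i'l}\le(S_iS_{i'})^{1/2}$ times the bound for a local kernel. Its variance is thus at most $CS^2/\lambda$.

By \eqref{eq:SS} and $1/n=O(\nu_n^2)$, all three variances are $o_P(\nu_n^4)$. So the Lyapunov condition holds, and the sum of conditional variances divided by $\nu_n^2$ tends to one. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied along subsequences, shows that $P(\Sigma/\nu_n\le x\mid\mathcal I)$ tends in probability to the standard normal distribution function. Taking expectations proves the first claim. The second follows from the bias bound in Theorem \ref{th:main}.
\end{proof}

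\subsection{Proofs for Section \ref{sec:opt}}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In case (a), the conditions give $r^{-\gamma/5}=o(n^{-1/2})$ and $r^{-1/5}[1/N+(r/n)^2]=o(1/n)$. The bias is then $o(n^{-1/2})$, and so is the $L^2$ norm of the quadratic part of \eqref{eq:rep}. This proves the expansion. The limit law follows because $n^{1/5}h_{n0}\to C_0$.

In case (b), $\gamma=2s-4$. Both $r^{-2\gamma/5}$ and $r^{9/5}n^{-2}$ are of order $n^{-(8s-16)/(4s+1)}$. The first term of $d_n^2$ is of order $n^{-(8s-15)/(4s+1)}$ if $s\le4$, and equals $1/n$ otherwise. Since $s\le17/4$, it is not of larger order in either case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) As in Fan and Marron (1992), we reduce the problem to a one-dimensional submodel. The submodel must preserve the smoothness of $f$, $m$ and $\sigma^2$, although the higher conditional moments of $\varepsilon$ need not be smooth.

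Write $\psi=1/5+\mathbf p(X)^\top\mathbf u$, where $\mathbf p$ is bounded and vanishes outside the support of $w$. Let $\Gamma_B(x)=\E(\mathbf u\mathbf u^\top1\{|\varepsilon|\le B\}\mid X=x)$. By A3, $\Gamma_B\to\Gamma$ uniformly on $[0,1]$ as $B\to\infty$. For a $C^\infty$ vector function $\mathbf y$ with compact support in $(0,1)$, set
\[
g_1=1\{|\varepsilon|\le B\}\,\mathbf u^\top\Gamma_B(X)^{-1}\mathbf y(X),\qquad g=g_1-\E g_1 .
\]
Then $g$ is bounded and $\E(g_1\mathbf u\mid X)=\mathbf y(X)$. By taking $\mathbf y$ close to $\Gamma\mathbf p$ in $L^2[0,1]$, and then $B$ large, we can make $\|g-\psi\|_2$ as small as we wish.

Under $P_\theta$, the functions $f$, $mf$ and $(m^2+\sigma^2)f$ are affine in $\theta$, with coefficients in $C^s$, $C^s$ and $C^{s-2}$ respectively. So A2--A4 hold for small $|\theta|$, with larger constants. Let a dot denote the derivative at $\theta=0$. Then $\dot f=f\,\E(g\mid X)$ and $\dot m=\E(g\varepsilon\mid X)$, and the derivative of $\sigma^2$ is $\E[g(\varepsilon^2-\sigma^2)\mid X]$. Hence $\dot V_1=\E(\psi_Vg)$. Integrating by parts,
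\begin{align*}
\dot B_1&=\int w\beta^2\dot f+\mu_2\int qf\Big[\dot m''+2\dot m'\frac{f'}f+2m'\Big(\frac{\dot f}f\Big)'\Big]\\
&=\mu_2\int\dot m\,(q''f-qf'')-\int\dot f\,\big[w\beta^2+\mu_2(m''q+2m'q')\big]=\E(\psi_Bg).
\end{align*}
The derivative of $\log C_0$ is therefore $\E(\psi g)$.

By Lemma \ref{lem:mise}, $n^{1/5}h_{n0}(P_\theta)=C_0(\theta)+C_1(\theta)n^{-2/5}+O(n^{-3/5})$, uniformly in $\theta$. The constant $C_1$ is a smooth function of $B_1$, $V_1$, the coefficient of $h^6$ in $\int wfb^2$, and the coefficient of $h^2$ in the integral in \eqref{eq:nu1}. Since $s>4$, these coefficients can be computed by pointwise Taylor expansion. They are integrals of $w$ times polynomials in $1/f$, in derivatives of $f$ and $mf$ of order at most four, and in derivatives of $(m^2+\sigma^2)f$ of order at most two. Thus $C_0$ and $C_1$ are smooth in $\theta$, and
\[
\frac{h_{n0}(P_\theta)}{h_{n0}(P)}=1+\theta\,\E(\psi g)+o(n^{-1/2}),\qquad\text{uniformly for }|\theta|\le\theta_0/\sqrt n .
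\]

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $\theta$ from below by the inverse of the sum of the mean Fisher information of the sample and the information of the prior. Here the first is $n[\E g^2+o(1)]$. For the squared-cosine prior on $|\theta|\le\theta_0/\sqrt n$, the second is $\pi^2n/\theta_0^2$. Apply the inequality to the estimator $[\check h/h_{n0}(P)-1]/\E(\psi g)$. The limit inferior in the theorem is then at least
\[
\frac{[\E(\psi g)]^2}{\E g^2+\pi^2/\theta_0^2}.
\]
This exceeds $\tau^2-\epsilon$ when $g$ is close to $\psi$ and $\theta_0$ is large.

(b) We use a mixture with random signs, as in Bickel and Ritov (1988). Let $X$ be uniform on $[0,1]$, and let $\varepsilon$ be standard normal and independent of $X$. Choose a closed interval $I$ on which $w>0$. Choose a $C^\infty$ function $m_0$ that vanishes near $I$ and is scaled so that $C_0$ is the midpoint of $\cT$. Call this law $P_0$.

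Let $\delta=n^{-2/(4s+1)}$, and place disjoint intervals $(x_l,x_l+\delta)$ in $I$, with their number of order $1/\delta$. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)$. For a vector of signs $\zeta$, let $P_\zeta$ have regression function $m_0+\varphi_\zeta$, where
\[
\varphi_\zeta(x)=\delta^s\sum_l\zeta_l\,\varphi\Big(\frac{x-x_l}\delta\Big).
\]
For large $A$, $A_p$ and $n$, all these laws belong to $\cP_s$.

We first show that the optimal bandwidths are separated. Take $k=n$. Since $s>9/4$, we have $\lambda=o(\delta)$. For a fixed design law, $e$ is linear in the responses. It therefore splits into three parts, due to $m_0$, $\varphi_\zeta$ and the errors. The third is centered given the design, and the first two have disjoint supports when $h$ is small. If $e_\zeta$ is the second part, it follows that
\[
\cM_n(t;P_\zeta)-\cM_n(t;P_0)=\lambda^{-4}\int w\,\E e_\zeta^2 .
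\]
Here $e_\zeta=\cS\varphi_\zeta+\xi_\zeta\phi(\eta)$, where $\xi_\zeta$ is the part of $\xi$ due to $\varphi_\zeta$. Rosenthal's inequality and the bound $|\varphi_\zeta'|\le C\delta^{s-1}$ give $\xi_\zeta=O^*(\lambda^3\delta^{s-1})$. Therefore
\[
e_\zeta=\tfrac12\mu_2h^2\varphi_\zeta''+O^*(\lambda^4\delta^{s-4}+\lambda^3\delta^{s-1}),
\]
and the remainder is of smaller order than $\lambda^2\delta^{s-2}$. Uniformly in $t$ and $\zeta$,
\[
\cM_n'(t;P_\zeta)-\cM_n'(t;P_0)=\mu_2^2t^3\int w(\varphi_\zeta'')^2+o(\delta^{2s-4})\ge\delta^{2s-4}/C .
\]
The functions $\cM_n$ are convex with bounded second derivatives. With Lemma \ref{lem:mise}, this yields
\begin{equation}\label{eq:sep}
n^{1/5}\big[h_{n0}(P_0)-h_{n0}(P_\zeta)\big]\ge\delta^{2s-4}/C\qquad\text{for every }\zeta .
\end{equation}

Let $\bar P$ be the uniform mixture of the laws $P_\zeta^n$, and let $\zeta$ and $\zeta'$ be independent uniform sign vectors. Then
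\begin{align*}
\E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2=\E_{\zeta,\zeta'}\Big(\int_0^1\exp(\varphi_\zeta\varphi_{\zeta'})\Big)^n
&\le\exp(Cn\delta^{4s})\,\E_{\zeta,\zeta'}\exp\Big(n\delta^{2s+1}R(\varphi)\sum_l\zeta_l\zeta_l'\Big)\\
&\le\exp\big(Cn\delta^{4s}+Cn^2\delta^{4s+1}\big)\le C .
\end{align*}
Every event $\mathcal E$ thus satisfies $\bar P(\mathcal E)\le[CP_0^n(\mathcal E)]^{1/2}$, so $P_0^n(\mathcal E)+\bar P(\mathcal E^c)$ is bounded away from zero. Let $\mathcal E$ be the event that $\check h$ lies below $h_{n0}(P_0)$ by at least half the gap in \eqref{eq:sep}. Under $P_0$ or under some $P_\zeta$, the relative error of $\check h$ then exceeds $\delta^{2s-4}/C$ with probability bounded away from zero. Since $\delta^{4s-8}=n^{-8(s-2)/(4s+1)}$, the result follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barreiro-Ures, D., Cao, R. and Francisco-Fern\'andez, M. (2021a). Bagging cross-validated bandwidth selection in nonparametric regression estimation with applications to large-sized samples. arXiv:2105.04134.
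\item Barreiro-Ures, D., Cao, R., Francisco-Fern\'andez, M. and Hart, J. D. (2021b). Bagging cross-validated bandwidths with application to big data. \emph{Biometrika}, 108, 981--988.
\item Bhattacharya, A. and Hart, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.
\item Fan, J. and Huang, L.-S. (1999). Rates of convergence for the pre-asymptotic substitution bandwidth selector. \emph{Statist. Probab. Lett.}, 43, 309--316.
\item Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. \emph{Ann. Statist.}, 20, 2057--2070.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
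\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14, 1--16.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. \emph{Probab. Theory Related Fields}, 90, 149--173.
\item Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. \emph{Biometrika}, 96, 175--186.
\item H\"ardle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? \emph{J. Amer. Statist. Assoc.}, 83, 86--95.
\item H\"ardle, W., Hall, P. and Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. \emph{J. Amer. Statist. Assoc.}, 87, 227--233.
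\item H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. \emph{Ann. Statist.}, 13, 1465--1481.
\item Huang, L.-S. and Fan, J. (1999). Nonparametric estimation of quadratic regression functionals. \emph{Bernoulli}, 5, 927--949.
\item Marron, J. S. (1987). Partitioned cross-validation. \emph{Econometric Rev.}, 6, 271--283.
\item Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. \emph{Ann. Statist.}, 23, 1937--1959.
\item Wang, Q. and Lindsay, B. G. (2015). Improving cross-validated bandwidth selection using subsampling-extrapolation techniques. \emph{Comput. Statist. Data Anal.}, 89, 51--71.
\end{list}

\end{document}
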